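# Ghost tubes in nonconvex constrained optimization: Stationarity of every limit point and optimal iteration complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diminishing stepsize SQP method of Facchinei, Kungurtsev, Lampariello and Scutari has, on a bounded run, at least one generalized stationary limit point. We prove that, once the relaxation level and the radius of its subproblem are redefined, every limit point is generalized stationary. No constraint qualification, Sard-type condition or Łojasiewicz inequality is needed, and equality constraints are allowed. Some change to the method is necessary: for any diminishing stepsizes, the original algorithm has a nonstationary limit point on a $C^\infty$ problem. With a small constant stepsize, or with a rule that uses no problem constants, all but $\mathcal O(\delta^{-2})$ iterates of the new method are $\delta$-stationary, simultaneously for all small $\delta$. The earlier analysis produced one such iterate within $\mathcal O(\delta^{-4})$ iterations.

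## 1. Introduction

Our subject is the nonconvex program

$$
\underset{x}{\text{minimize}}\ f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,\quad x\in K. \tag{P}
$$

The set $K\subseteq\mathbb R^n$ is nonempty, closed and convex. The functions $f$, $g=(g_1,\dots,g_m)$ and $h=(h_1,\dots,h_p)$ have locally Lipschitz gradients on a neighborhood of $K$. Feasibility is not assumed.

For $p=0$, Facchinei, Kungurtsev, Lampariello and Scutari [10] studied the iteration

$$
x^{\nu+1}=x^\nu+\gamma^\nu d(x^\nu), \tag{1}
$$

where $d(x^\nu)$ solves a strongly convex subproblem of Sequential Quadratic Programming (SQP) type. It is called a Diminishing Stepsize Method (DSM) when

$$
\gamma^\nu\in(0,1],\qquad \gamma^\nu\to0,\qquad \sum_\nu\gamma^\nu=\infty. \tag{2}
$$

By [10, Theorem 1], a bounded DSM sequence has *at least one* limit point that is generalized stationary, meaning a KKT point, a Fritz John point, or an infeasible stationary point of the constraint violation. The conclusion extends to all limit points if each satisfies a constraint qualification and $d(\cdot)$ is Hölder continuous. With other stepsize rules, an approximate generalized stationary point is reached in $\mathcal O(\delta^{-4})$ iterations [10, Theorems 2 and 4].

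We keep the iteration (1), the stepsizes (2) and the surrogate functions of [10], and change the relaxation level and the radius in the subproblem. Our contributions are:

(a) a proof that *every* limit point is generalized stationary. For $p=0$ it needs only the hypotheses under which [10] obtains one such point. With Lipschitz surrogate gradients it also covers equality constraints (Theorem 1);

(b) a bound of optimal order $\mathcal O(\delta^{-2})$ on the *total* number of iterates that are not $\delta$-stationary, from any starting point and even when no problem constant is known (Theorem 2);

(c) a proof that (a) fails for the original algorithm with linearized constraints (Theorem 3), but holds for it if the constraint surrogates have any uniform positive curvature (Theorem 4).

Concerning (a) and (c), the introduction of [10] announces stationarity of every limit point, although the theorem proved there is weaker. Theorem 3 shows that the announced statement is false for that algorithm. The later paper [11] has the same conclusions as [10] for nonconvex composite problems. The recent stochastic analysis [9] reaches all limit points under a constraint qualification and a Sard-type condition. Even for the line-search SQP methods in [6, 14], the conclusion in the degenerate feasible case concerns only a subsequence.

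The closest antecedents of our direction are the Phase I–Phase II methods of Polak, Trahan and Mayne [16] and of Polak and He [15]. They obtain stationarity of all limit points for inequality constraints by a line search. From them we take the idea of comparing the models of both the objective and the constraints with the current violation. Their argument relies on feasibility being preserved once attained, which fails for nonlinear equalities. Splitting an equality into two inequalities does not help, since every feasible point then becomes a Fritz John point.

We replace the feasible set by a *tube*, in which the violation is at most a small multiple of a stationarity measure. The violation decreases outside the tube, the objective decreases inside it, and the iterates cannot leave it once the stepsize is small. Related regions are enforced by explicit tests in trust-cylinder, funnel and switching methods [3, 4, 12, 13]. Ours depends on an unknown Lipschitz constant and, like the ghost penalty of [10], appears only in the proofs.

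Concerning (b), the exponent 2 is known for *finding one* approximate generalized stationary point. Cartis, Gould and Toint [8] obtain it with a two-phase method that takes $\delta$ as an input and evaluates $f$. In [10] it requires either a constraint qualification or a feasible start with majorizing surrogates. Li and Milz [13] assume a contractive restoration map, which implies an error bound. The objective-function-free method of [3] also needs regular constraints. Our bound needs none of these assumptions, controls the entire run, and holds for all small $\delta$ at once. We know of no earlier bound with these properties for (P).

Section 2 defines stationarity and Section 3 constructs the direction. Sections 4, 5 and 6 prove (a), (b) and (c), respectively.

## 2. Generalized Stationary Points

We write $\|\cdot\|$ for the Euclidean norm, $P_K$ for the projection on $K$, $N_K$ for the normal cone, and $\nabla g,\nabla h$ for transposed Jacobians. Also, $t_+=\max\{t,0\}$. The constraint violation is

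$$
v(x)\triangleq\max\{0,\ g_1(x),\dots,g_m(x),\ \|h(x)\|_1\}.
$$

Multipliers range over the compact set

$$
Y\triangleq\{\mu=(y_0,y,z)\in\mathbb R_+\times\mathbb R^m_+\times\mathbb R^p:\ y_0+\|y\|_1+\|z\|_\infty=1\}.
$$

For $x\in K$ and $\mu\in Y$, let

$$
\ell(x,\mu)\triangleq y_0\nabla f(x)+\nabla g(x)y+\nabla h(x)z,\qquad
\pi(x,\mu)\triangleq\|P_K(x-\ell(x,\mu))-x\|,
$$

$$
\begin{aligned}
\sigma(x,\mu)&\triangleq v(x)-y^Tg(x)-z^Th(x)\\
&=y_0v(x)+\sum_{i=1}^m y_i\,(v(x)-g_i(x))+\big(v(x)\|z\|_\infty-z^Th(x)\big).
\end{aligned}\tag{3}
$$

Every term on the last line is nonnegative. Moreover, $\pi(x,\mu)=0$ if and only if $-\ell(x,\mu)\in N_K(x)$.

**Definition 1.** A point $x\in K$ is *generalized stationary* if $\pi(x,\mu)=\sigma(x,\mu)=0$ for some $\mu\in Y$. It is then

- a KKT point if $v(x)=0$ and $y_0>0$;
- a Fritz John (FJ) point if $v(x)=0$ and $y_0=0$;
- an External Stationary (ES) point if $v(x)>0$.

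The extended Mangasarian–Fromovitz constraint qualification (eMFCQ) holds at $x$ if there is no such $\mu$ with $y_0=0$.

At an ES point, (3) forces $y_0=0$, and the conditions say that $0\in\partial v(x)+N_K(x)$. For $p=0$, Definition 1 is equivalent to [10, Definitions 1 and 2].

**Definition 2.** A point $x\in K$ is *$\delta$-stationary* if $\pi(x,\mu)\le\delta$ and $\sigma(x,\mu)\le\delta^2$ for some $\mu\in Y$.

Section 5.1 compares this notion with the stopping criteria of [10].

## 3. Direction Finding Subproblem

Fix $\beta>0$ and let $\beta\mathbb B_\infty=\{d:\|d\|_\infty\le\beta\}$. The following conditions are contained in Assumption A of [10].

**Assumption A.** *The surrogates $\tilde f(d;x)$ and $\tilde g_i(d;x)$ are differentiable in $d$ near $\beta\mathbb B_\infty$. They and their partial gradients $\nabla_1\tilde f$, $\nabla_1\tilde g_i$ are continuous on $\beta\mathbb B_\infty\times K$. For every $x\in K$:*

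- *$\tilde f(\cdot;x)$ is strongly convex with a modulus $c>0$ independent of $x$, and $\nabla_1\tilde f(0;x)=\nabla f(x)$;*
- *$\tilde g_i(\cdot;x)$ is convex, $\tilde g_i(0;x)=g_i(x)$, and $\nabla_1\tilde g_i(0;x)=\nabla g_i(x)$.*

After subtracting a constant, we may assume $\tilde f(0;x)=0$. We write $\tilde g_0\triangleq\tilde f$. The classical surrogates are

$$
\tilde f(d;x)=\nabla f(x)^Td+\tfrac12\|d\|^2,\qquad \tilde g_i(d;x)=g_i(x)+\nabla g_i(x)^Td. \tag{4}
$$

Given a convex set $S\subseteq K$ and $L\ge1$, we use two conditions.

**(L1)** For $x,x'\in S$, each of $\|\nabla f(x)-\nabla f(x')\|$, $\|\nabla g_i(x)-\nabla g_i(x')\|$ and $\sum_j\|\nabla h_j(x)-\nabla h_j(x')\|$ is at most $L\|x-x'\|$.

**(L2)** For $x,x'\in S$, $d,d'\in\beta\mathbb B_\infty$ and $i=0,\dots,m$,

$$
\|\nabla_1\tilde g_i(d;x)-\nabla_1\tilde g_i(d';x')\|\le L(\|d-d'\|+\|x-x'\|).
$$

If $S$ is compact, (L1) always holds for some $L$. So does (L2) when the surrogate gradients are locally Lipschitz, which is conditions C1 and D2 of [10]. For the surrogates (4), (L1) implies (L2).

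### 3.1. On the choice of the relaxation and of the radius

Let $B$ be the closed unit $\ell_1$ ball of $\mathbb R^p$ and let $V$ be its set of vertices. If $p=0$, both are $\{0\}$. For $w\in B$, call $(t,d)$ *$w$-admissible at $x\in K$* if

$$
x+d\in K,\qquad \|d\|_\infty\le\beta, \tag{5a}
$$

$$
\tilde g_i(d;x)+t\le v(x),\qquad i=0,\dots,m, \tag{5b}
$$

$$
\|h(x)+\nabla h(x)^Td+tw\|_1\le v(x), \tag{5c}
$$

$$
\|d\|^2\le t. \tag{5d}
$$

These pairs form a compact convex set containing $(0,0)$. Define

$$
\theta(x)\triangleq\min_{w\in V}\ \max\{t:\ (t,d)\text{ is $w$-admissible at $x$ for some }d\},\qquad \kappa(x)\triangleq v(x)-\theta(x).
$$

Requiring solvability for every perturbation $w$ is a quantitative form of Robinson's regularity condition [18], applied to the objective and the constraints together.

Put $w(x)=h(x)/v(x)$ if $v(x)>0$, and $w(x)=0$ otherwise. Then $w(x)\in B$ and $h(x)=v(x)w(x)$. The direction $d(x)$ is the solution of

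$$
\begin{array}{cl}
\underset{d}{\text{minimize}}&\tilde f(d;x)\\
\text{s.t.}&\tilde g_i(d;x)\le\kappa(x),\quad i=1,\dots,m,\\
&\|h(x)+\nabla h(x)^Td+\theta(x)w(x)\|_1\le v(x),\\
&\|d\|\le\sqrt{\theta(x)},\quad \|d\|_\infty\le\beta,\quad d\in K-x.
\end{array}\tag{P$_x$}
$$

For $p=0$ there are two differences from [10]. The level $\kappa(x)$ has a new definition and may be negative, and the radius shrinks with $\theta(x)$.

### 3.2. Main properties of $\theta$ and (P$_x$)

Assumption A is in force from now on.

**Lemma 1.** *Let $x\in K$.*

*(i) A number $t\ge0$ satisfies $t\le\theta(x)$ if and only if, for every $w\in B$, some pair $(t,d)$ is $w$-admissible at $x$.*

*(ii) Problem (P$_x$) has a unique solution, and $(\theta(x),d(x))$ is $w(x)$-admissible at $x$.*

*(iii) The function $\theta$ is upper semicontinuous on $K$.*

*Proof.* (i) Sufficiency follows from $V\subseteq B$. If $t\le\theta(x)$, scaling an optimal pair toward $(0,0)$ gives a suitable $d$ for each vertex $w$. For fixed $t$, conditions (5) are jointly convex in $(d,w)$, so convex combinations cover all $w\in B$.

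(ii) By (i), some $(\theta(x),d)$ is $w(x)$-admissible. This $d$ is feasible for (P$_x$), so the strongly convex problem has a unique solution. That solution satisfies $\tilde f(d(x);x)\le\tilde f(d;x)\le\kappa(x)$, which is (5b) for $i=0$.

(iii) Fix $w\in V$ and let $x^k\to x$ in $K$. Optimal pairs at $x^k$ are bounded by (5a), (5b) and (5d). Their cluster points are $w$-admissible at $x$. Each of the finitely many maxima defining $\theta$ is therefore upper semicontinuous. ∎

The next result shows that $\theta$ measures all three kinds of stationarity at once.

**Proposition 1.**

*(i) If $x$ is generalized stationary, then $\theta(x)=0$.*

*(ii) Let $x\in K$, $0<\tau\le\beta$ and $t\ge\tau^2$. Suppose that*

$$
\tilde g_i(d;x)\le\tilde g_i(0;x)+\nabla_1\tilde g_i(0;x)^Td+t\qquad(\|d\|\le\tau,\ i=0,\dots,m). \tag{6}
$$

*If $\theta(x)<t$, then $\sigma(x,\mu)\le2t$ and $\pi(x,\mu)\le2t/\tau$ for some $\mu\in Y$.*

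*(iii) If $x^k\to\hat x$ in $K$ and $\theta(x^k)\to0$, then $\hat x$ is generalized stationary.*

*(iv) Under (L2), if $x\in S$, $0<\delta\le\beta$ and $\theta(x)<\delta^2/(4L)$, then $x$ is $\delta$-stationary.*

*Proof.* In (i) and (ii) we omit the argument $x$.

(i) Take $\mu$ from Definition 1, a vertex $w$ with $z^Tw=\|z\|_\infty$, and a $w$-admissible pair $(\theta,d)$. Convexity of the surrogates and (5) give

$$
\nabla f^Td+\theta\le v,\qquad g_i+\nabla g_i^Td+\theta\le v,\qquad z^T(h+\nabla h^Td)+\theta\|z\|_\infty\le v\|z\|_\infty.
$$

Adding these with weights $y_0$, $y_i$ and $1$ yields $\theta\le\sigma-\ell^Td\le0$.

(ii) By Lemma 1(i), there is $w\in B$ for which no pair $(t,d)$ is $w$-admissible. Let $D=\{d\in K-x:\|d\|\le\tau\}$. By (6), the compact convex set

$$
\big\{\big(\nabla f^Td+2t,\ (g_i+\nabla g_i^Td+2t)_{i=1}^m,\ h+\nabla h^Td+tw\big):d\in D\big\}
$$

does not meet the closed convex set $Q=(-\infty,v]^{m+1}\times vB$. Hence some nonzero linear functional $\mu=(y_0,y,z)$ has a minimum on the first set that exceeds its supremum on $Q$.

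Finiteness of this supremum forces $y_0\ge0$ and $y\ge0$. We may thus normalize $\mu\in Y$, and the supremum is then $v$. Since $2t(y_0+\|y\|_1)+tz^Tw\le2t$, we obtain

$$
\sigma-\ell^Td<2t\qquad\text{for all }d\in D.
$$

Taking $d=0$ bounds $\sigma$. Now let $u=P_K(x-\ell)-x$, which satisfies $-\ell^Tu\ge\|u\|^2$. If $\|u\|>\tau$, the choice $d=\tau u/\|u\|$ gives $\tau\|u\|<2t$. Otherwise $\|u\|\le\tau\le t/\tau$.

(iii) Choose $\tau_k>0$ with $\tau_k\to0$ and $\tau_k^2>\theta(x^k)$. By continuity,

$$
\omega_k\triangleq\max_{0\le i\le m}\ \max_{\|d\|\le\tau_k}\|\nabla_1\tilde g_i(d;x^k)-\nabla_1\tilde g_i(0;x^k)\|\to0.
$$

For large $k$, part (ii) applies with $t_k=\tau_k\max\{\tau_k,\omega_k\}$. It gives $\mu^k\in Y$ with $\sigma(x^k,\mu^k)\to0$ and $\pi(x^k,\mu^k)\to0$. Any cluster point of $\{\mu^k\}$ satisfies Definition 1 at $\hat x$.

(iv) Apply (ii) with $\tau=\delta/(2L)$ and $t=L\tau^2$. Condition (6) follows from (L2). ∎

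## 4. Convergence of DSMs

> **Algorithm 1.**
>
> **Data:** $x^0\in K$, a rule for choosing $\gamma^\nu\in(0,1]$, $\nu\leftarrow0$.
>
> **(S.1)** Compute $\theta(x^\nu)$. If it is zero, stop and return $x^\nu$.
>
> **(S.2)** Compute the solution $d(x^\nu)$ of (P$_{x^\nu}$).
>
> **(S.3)** Set $x^{\nu+1}=x^\nu+\gamma^\nu d(x^\nu)$, $\nu\leftarrow\nu+1$, and go to (S.1).

The iterates stay in $K$ by convexity. If the algorithm stops, its output is generalized stationary by Proposition 1(iii). Our main result treats infinite runs.

**Theorem 1.** *Let $\{x^\nu\}$ be generated by Algorithm 1 under Assumption A, with stepsizes satisfying (2). Suppose that it lies in a convex set $S\subseteq K$ on which (L1) holds. If $p\ge1$, suppose also (L2). Then:*

*(i) every limit point is generalized stationary, and is a KKT point if the eMFCQ holds there;*

*(ii) $v$ has the same value at all limit points, so either all of them are feasible or all are ES points;*

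*(iii) if $\{x^\nu\}$ is bounded, then $\theta(x^\nu)\to0$ and $d(x^\nu)\to0$.*

For a bounded sequence, we can take $S$ to be its closed convex hull. When $p=0$, nothing beyond Assumption A is then required. If the Lipschitz conditions hold on all of $K$, the theorem also applies to unbounded sequences.

The proof rests on three one-step results. In each of them (L1) holds, $x\in S$, and $x^+=x+\gamma d(x)\in S$ with $0<\gamma\le1/(2L)$. The symbols $v,\theta,\kappa,d$ refer to $x$, while $v^+,\theta^+$ refer to $x^+$.

**Lemma 2.** *We have*

$$
f(x^+)\le f(x)+\gamma\big(v-\tfrac34\theta\big), \tag{7}
$$

$$
g_i(x^+)\le(1-\gamma)g_i(x)+\gamma\kappa+\tfrac14\gamma\theta\le v-\tfrac34\gamma\theta, \tag{8}
$$

$$
v^+\le\max\{v-\tfrac12\gamma\theta,\ 2\gamma\theta\}. \tag{9}
$$

*Proof.* By (L1) and (5d), the first-order Taylor remainders of $f$, $g_i$ and $h$ are at most $L\gamma^2\theta/2\le\gamma\theta/4$, the last in the $\ell_1$ norm. By Lemma 1(ii) and convexity, $\nabla f(x)^Td\le\kappa$ and $g_i(x)+\nabla g_i(x)^Td\le\kappa$. This proves (7) and (8).

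Let $q=h(x)+\nabla h(x)^Td+\theta w(x)$, so that $\|q\|_1\le v$. Since $h(x)=v\,w(x)$,

$$
h(x)+\gamma\nabla h(x)^Td=\big((1-\gamma)v-\gamma\theta\big)w(x)+\gamma q.
$$

As $\gamma\le1/2$, the $\ell_1$ norm of this vector is at most

$$
|(1-\gamma)v-\gamma\theta|+\gamma v\le\max\{v-\gamma\theta,\ \gamma\theta\}.
$$

Adding the remainder and using (8) gives (9). ∎

The key estimate is that one step cannot reduce $\theta$ by much unless it also reduces $v$.

**Lemma 3.** *Assume (L2), and let $\Delta=(v-v^+)_++4L\gamma\theta$. Then $\theta^+\ge\theta-2\Delta$.*

*Proof.* We may assume $\Delta<\theta$. Let $U$ be the compact convex set of all $u$ such that $(\theta,u)$ satisfies (5a), (5b) and (5d) at $x$. For $u\in U$, we test $u'=(1-\gamma)u$ in the conditions (5) at $x^+$. We repeatedly use $\|x^+-x\|\,\|u'\|\le\gamma\theta$.

*Condition (5a).* It holds because $\|u'\|_\infty\le\beta$ and $x^++u'=(1-\gamma)(x+u)+\gamma(x+d)\in K$.

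*Condition (5b).* For $i=0,\dots,m$,

$$
\tilde g_i(0;x^+)\le(1-\gamma)\tilde g_i(0;x)+\gamma\kappa+\gamma\theta.
$$

For $i\ge1$ this follows from (8), and for $i=0$ from $\kappa+\theta=v\ge0$. Integrating (L2) along $[0,u']$ and then using convexity gives

$$
\begin{aligned}
\tilde g_i(u';x^+)-\tilde g_i(0;x^+)&\le\tilde g_i(u';x)-\tilde g_i(0;x)+L\gamma\theta\\
&\le(1-\gamma)\big(\kappa-\tilde g_i(0;x)\big)+L\gamma\theta.
\end{aligned}
$$

The sum of the last two displays shows that $\tilde g_i(u';x^+)\le\kappa+2L\gamma\theta$. Therefore

$$
\tilde g_i(u';x^+)+(\theta-\Delta)\le v^+\qquad\text{for every }u\in U. \tag{10}
$$

*Condition (5c).* Given $w\in B$, use Lemma 1(i) to choose $u\in U$ with $(\theta,u)$ $w$-admissible at $x$. With $q$ as in Lemma 2,

$$
\begin{aligned}
h(x^+)+\nabla h(x^+)^Tu'+\theta w={}&(1-\gamma)\big(h(x)+\nabla h(x)^Tu+\theta w\big)\\
&+\gamma q+\gamma\theta\,(w-w(x))+E,
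\end{aligned}
$$

where $\|E\|_1\le\gamma\theta/4+L\gamma\theta$ by (L1). The $\ell_1$ norm of the right-hand side is at most $v+4L\gamma\theta\le v^++\Delta$. Consequently, the compact convex set

$$
A=\{-h(x^+)-(1-\gamma)\nabla h(x^+)^Tu:\ u\in U\}
$$

satisfies $(\theta-\Delta)B+\Delta B\subseteq A+v^+B+\Delta B$. Comparing support functions cancels the summand $\Delta B$; this is Rådström's cancellation law [17]. We get

$$
(\theta-\Delta)B\subseteq A+v^+B.
$$

Together with (10), this shows that for every $w\in B$ there is $u\in U$ such that $(\theta-\Delta,u')$ satisfies (5a)–(5c) at $x^+$.

*Condition (5d).* Multiply this pair by $s=(\theta-\Delta)/\theta\in(0,1]$. Conditions (5a)–(5c) persist by convexity, and $\|su'\|^2\le s^2\theta=s(\theta-\Delta)$. The scaled pair is thus $w$-admissible at $x^+$. Hence $\theta^+\ge(\theta-\Delta)^2/\theta\ge\theta-2\Delta$. ∎

We now define the ghost tube $T$:

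$$
\varepsilon\triangleq\frac1{18L},\qquad \bar\gamma\triangleq\frac\varepsilon4=\frac1{72L},\qquad T\triangleq\{x\in S:\ v(x)\le\varepsilon\,\theta(x)\}.
$$

**Proposition 2.** *Let $\gamma\le\bar\gamma$.*

*(i) If $x\notin T$, then $v^+\le v-\gamma\theta/2$.*

*(ii) If $x\in T$, then $f(x^+)\le f(x)-\gamma\theta/2$.*

*(iii) Under (L2), if $x\in T$, then $x^+\in T$.*

*Proof.* If $x\notin T$, then $v>4\gamma\theta$, so the first entry in (9) is the larger one. This gives (i). Part (ii) follows from (7), since $\varepsilon\le1/4$.

For (iii), consider the two alternatives in (9). If $v^+\le v-\gamma\theta/2$, then $\Delta\le(1+8L)(v-v^+)\le9L(v-v^+)$. Lemma 3 gives

$$
\varepsilon\theta^+\ge\varepsilon\theta-(v-v^+)\ge v^+.
$$

Otherwise $v^+\le2\gamma\theta\le\varepsilon\theta/2$. In this case we use $\Delta\le\varepsilon\theta+4L\gamma\theta\le\theta/9$. Lemma 3 gives $\theta^+\ge\theta/2$, and again $v^+\le\varepsilon\theta^+$. ∎

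We also need a standard fact about excursions of a sequence.

**Lemma 4.** *Let $x^{\nu+1}=x^\nu+\gamma^\nu d^\nu$ with $\gamma^\nu>0$ and $\|d^\nu\|^2\le t^\nu$. Suppose that $\sum\gamma^\nu=\infty$ and $\sum\gamma^\nu t^\nu<\infty$. Then every limit point of $\{x^\nu\}$ is the limit of a subsequence along which $t^\nu\to0$.*

*Proof.* Suppose that this fails at a limit point $\hat x$. Then there are $\tau>0$ and a ball $\mathcal V$ centered at $\hat x$ such that $t^\nu\ge\tau^2$ for all large $\nu$ with $x^\nu\in\mathcal V$. For these indices,

$$
\gamma^\nu\le\gamma^\nu t^\nu/\tau^2,\qquad \|x^{\nu+1}-x^\nu\|\le\gamma^\nu t^\nu/\tau.
$$

By the first inequality and $\sum\gamma^\nu=\infty$, the sequence is outside $\mathcal V$ infinitely often. It therefore travels infinitely often from the concentric ball of half the radius to the complement of $\mathcal V$. By the second inequality, however, the steps starting in $\mathcal V$ have finite total length. This is a contradiction. ∎

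*Proof of Theorem 1.* We may assume that a limit point exists. Choose $\nu_0$ with $\gamma^\nu\le\bar\gamma$ for all $\nu\ge\nu_0$. We claim that one of the following holds:

(I) $v(x^{\nu+1})\le v(x^\nu)-\gamma^\nu\theta(x^\nu)/2$ for all $\nu\ge\nu_0$;

(II) $x^\nu\in T$ for all large $\nu$.

If $p\ge1$, this follows from Proposition 2(i) and (iii). If $p=0$, then (8) gives

$$
v(x^{\nu+1})\le\big(v(x^\nu)-\gamma^\nu\theta(x^\nu)/2\big)_+\qquad(\nu\ge\nu_0).
$$

So either (I) holds, or the iterates become feasible and remain so. Feasible iterates belong to $T$, which proves the claim.

In case (I), $\sum\gamma^\nu\theta(x^\nu)<\infty$ because $v\ge0$. In case (II), $f(x^\nu)$ is eventually nonincreasing by Proposition 2(ii). It converges because a limit point exists, and the same series is again finite.

Apply Lemma 4 with $t^\nu=\theta(x^\nu)$. By Proposition 1(iii), every limit point is generalized stationary. Under the eMFCQ its multiplier has $y_0>0$, and then (3) forces feasibility. This proves (i).

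By Proposition 1(i) and Lemma 1(iii), $\theta(x^\nu)\to0$ along every convergent subsequence. Since $\|d(x^\nu)\|^2\le\theta(x^\nu)$, this proves (iii).

Finally, in case (I) the sequence $v(x^\nu)$ converges. In case (II), the inequality $v(x^\nu)\le\varepsilon\theta(x^\nu)$ makes every limit point feasible. This proves (ii). ∎

**Remark 1.** Computing $\theta(x)$ takes one convex program if $p=0$, and $2p$ independent ones otherwise. The proofs use only the $w(x)$-admissibility of $(\theta(x),d(x))$. When $p=0$, the program defining $\theta$ therefore already supplies a valid direction.

**Remark 2.** One may replace $\|d\|^2$ by $n\|d\|_\infty^2$ in (5d) and in the radius constraint of (P$_x$). With the surrogates (4) and polyhedral $K$, the subproblem is then a quadratic program. The only change in the analysis is that Proposition 1(ii) needs $t\ge n\tau^2$, which affects constants alone.

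## 5. Iteration Complexity Analysis

We consider two further stepsize rules for Algorithm 1. The first is constant. The second is of AdaGrad-norm type [19], and uses neither problem constants nor values of $f$. Neither rule depends on $\delta$.

**Theorem 2.** *Let Assumption A hold. Suppose that the iterates lie in a convex set $S\subseteq K$ on which (L1) and (L2) hold, and that*

$$
R\triangleq\sup_Sv+\sup_Sf-\inf_Sf<\infty.
$$

*For $\delta\in(0,\beta]$, let $N(\delta)$ be the number of indices $\nu$ in the entire run for which $x^\nu$ is not $\delta$-stationary.*

*(i) If $\gamma^\nu\equiv\gamma\le1/(72L)$, then*

$$
N(\delta)\le\frac{8LR}{\gamma\,\delta^2}.
$$

*(ii) If $\gamma^\nu=\big(1+\sum_{k=0}^\nu\theta(x^k)\big)^{-1/2}$, then*

$$
N(\delta)\le\frac{4L(72L+2R)^2}{\delta^2}.
$$

*In both cases every limit point is generalized stationary.*

The hypotheses of [10, Theorems 2 and 4], which include boundedness of $K$, imply those of Theorem 2 with $S=K$.

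*Proof.* Suppose that $\gamma^\nu\le\bar\gamma$ for all $\nu\ge\nu_0$. By Proposition 2(iii), the iterates from $\nu_0$ on form a block outside $T$ followed by a block inside $T$. Either block may be empty. Summing Proposition 2(i) over the first block and Proposition 2(ii) over the second gives

$$
\sum_{\nu\ge\nu_0}\gamma^\nu\theta(x^\nu)\le2R. \tag{11}
$$

In case (i), we can take $\nu_0=0$, so $\sum_\nu\theta(x^\nu)\le2R/\gamma$.

In case (ii), put $\Theta_\nu=(\gamma^\nu)^{-2}$ and $\Theta_{-1}=1$, and fix an index $k$. If $\gamma^k>\bar\gamma$, then $\Theta_k<(72L)^2$. Otherwise, let $\nu_0\le k$ be the first index with $\gamma^{\nu_0}\le\bar\gamma$. The stepsizes are nonincreasing, so (11) gives

$$
\Theta_k=\Theta_{\nu_0-1}+\sum_{\nu=\nu_0}^k\theta(x^\nu)\le(72L)^2+2R\sqrt{\Theta_k}.
$$

In either event $\sqrt{\Theta_k}\le72L+2R$. Hence $\sum_\nu\theta(x^\nu)\le(72L+2R)^2$.

By Proposition 1(iv), each index counted by $N(\delta)$ contributes at least $\delta^2/(4L)$ to $\sum_\nu\theta(x^\nu)$. This proves both bounds. On an infinite run $\theta(x^\nu)\to0$, so the last assertion follows from Proposition 1(iii). ∎

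### 5.1. On the meaning of $\delta$-stationarity

Let $K$ be bounded, and let $x$ be $\delta$-stationary with multiplier $\mu$ and $\delta\le1/2$.

Suppose first that $v(x)\le\delta$. Then (3) gives $\sum_{i\ge1}y_i|g_i(x)|\le\delta^2+\delta$. Together with $\pi(x,\mu)\le\delta$, this is a scaled KKT system with residual $\mathcal O(\delta)$ and multipliers $(y,z)/y_0$. If $y_0=0$, first replace it by $\delta$, which changes the residual by $\mathcal O(\delta)$.

Suppose instead that $v(x)>\delta$. Then (3) gives $y_0<\delta$. The multiplier $\mu'=(0,y,z)/(1-y_0)$ has $\sigma(x,\mu')\le2\delta^2$ and $\pi(x,\mu')=\mathcal O(\delta)$, so $x$ is approximately stationary for $v$. In particular, if $p=0$, convexity and the projection inequality give, for all $d\in(K-x)\cap\beta\mathbb B_\infty$,

$$
\begin{aligned}
v(x)-\max_{i\ge1}\tilde g_i(d;x)&\le\sigma(x,\mu')-\ell(x,\mu')^Td\\
&\le2\delta^2+\pi(x,\mu')\big(\|\ell(x,\mu')\|+\|d\|\big)=\mathcal O(\delta).
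\end{aligned}
$$

Up to constants, these are the two kinds of approximate solution described in [10, Theorem 3]. The improved exponent is therefore not due to a weaker stopping criterion.

### 5.2. The order $\delta^{-2}$ is optimal

Let $m=p=0$ and $K=\mathbb R^n$. Then $\delta$-stationarity means $\|\nabla f(x)\|\le\delta$, and the proof of Theorem 2(i) works with $R=f(x^0)-\inf f$. In sufficiently high dimension, every deterministic first-order method needs $\Omega(LR\delta^{-2})$ evaluations in the worst case to find even one such point [7]. Thus no dimension-independent bound has a better exponent. We do not claim optimality in $L$ or $R$.

## 6. Limit Points of the Original Algorithm

In this section $p=0$. The algorithm of [10] uses (1) with the direction

$$
d_0(x)=\operatorname*{argmin}_d\{\tilde f(d;x):\ \tilde g_i(d;x)\le\kappa_0(x)\ (i\ge1),\ \|d\|_\infty\le\beta,\ d\in K-x\}.
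$$

Its relaxation, which goes back to Burke [5], is

$$
\kappa_0(x)=(1-\lambda)v(x)+\lambda\min\Big\{\max_{i\ge1}\tilde g_i(d;x)_+:\ \|d\|_\infty\le\rho,\ d\in K-x\Big\},
$$

with $\lambda\in(0,1)$ and $\rho\in(0,\beta)$. It stops only at a generalized stationary point.

### 6.1. Linearized constraints can produce nonstationary limit points

In the example below, the iterates circle forever while their violation tends to zero. The linearized constraint pushes them uphill on one side of the circle, and they descend freely on the other. Flat functions supported along a spiral are a classical source of nonconvergent gradient trajectories; see [1]. Here a fourth variable makes the constraint regular on part of the limit circle.

**Theorem 3.** *Fix $\lambda\in(0,1)$, $0<\rho<\beta$, and any stepsizes satisfying (2). There are $C^\infty$ functions $f,g:\mathbb R^4\to\mathbb R$ and a point $x^0$ with the following property. The algorithm of [10], with $K=\mathbb R^4$ and the surrogates (4), generates an infinite bounded sequence having a feasible limit point that is not generalized stationary.*

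*Proof.* Put $b=\min\{1/32,\ \beta/10,\ \lambda\rho/2\}$ and $\Lambda=\lambda/b$. Write $(x_1,x_2)=r(\cos\varphi,\sin\varphi)$, and let $e_r,e_\varphi,e_3,e_4$ be the associated orthonormal frame.

*The sequence.* Start from $x^0=(1,0,b,0)$ and set $x^{\nu+1}=x^\nu+\gamma^\nu F(x^\nu)$, where

$$
F(x)=-(r-1)e_r+\alpha\,e_\varphi-x_3^2e_3,\qquad \alpha=\max\Big\{\frac{8b\cos\varphi}{r},\ br\Big\}.
$$

If $1\le r\le2$, then $br\le\alpha\le8b$. For a step with stepsize $\gamma$, let $q=r-\gamma(r-1)\in[1,r]$. The new radius $r^+=(q^2+\gamma^2\alpha^2)^{1/2}$ satisfies

$$
0\le r^+-1\le(1-\gamma)(r-1)+b\gamma^2.
$$

By induction $1\le r^\nu\le1+b$, and (2) implies $r^\nu\to1$.

Lift the angle to $\mathbb R$, with $\varphi^0=0$. Its increment is $\arctan(\gamma\alpha/q)$. Next, $x_3^\nu\in(0,b]$, and $u^\nu=1/x_3^\nu$ has increment $\gamma^\nu/(1-\gamma^\nu x_3^\nu)$. Therefore

$$
\tfrac b2\gamma^\nu\le\varphi^{\nu+1}-\varphi^\nu\le8b\gamma^\nu,\qquad \gamma^\nu\le u^{\nu+1}-u^\nu\le2\gamma^\nu. \tag{12}
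$$

It follows that $x_3^\nu\to0$, and that $\varphi^\nu\to\infty$ with increments tending to zero. Also $x_4^\nu=0$ for all $\nu$. The sequence is thus bounded, and its limit set is the circle $r=1$, $x_3=x_4=0$.

*The problem.* By (12), the piecewise affine interpolant of the points $(u^\nu,\varphi^\nu)$ has slopes in $[b/4,8b]$. Extend it to the left with slope $b$, and convolve it with a smooth probability density supported in $[-1,1]$. The resulting $C^\infty$ function $\psi$ has bounded derivatives of every positive order, and

$$
\psi'\ge b/4,\qquad |\psi(u^\nu)-\varphi^\nu|\le8b\le1/4.
$$

Let $\eta$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. Define $G(\varphi,x_3)=0$ for $x_3\le0$, and

$$
G(\varphi,x_3)=\sum_{j\in\mathbb Z}\eta\big(\varphi+2\pi j-\psi(1/x_3)\big)\exp\big(-\Lambda(\varphi+2\pi j)\big)\qquad\text{for }x_3>0.
$$

This function is $2\pi$-periodic in $\varphi$, and at each point at most one term is nonzero. On the support of that term, $\varphi+2\pi j\ge\psi(1/x_3)-2$. Hence, as $x_3\downarrow0$, every partial derivative of $G$ is $\mathcal O\big(x_3^{-k}\exp(-\lambda/(4x_3))\big)$ for some $k$, uniformly in $\varphi$. So $G$ is $C^\infty$ and vanishes with all its derivatives on $x_3=0$.

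Choose a smooth $2\pi$-periodic $\chi$ with $\chi(0)=1$ and $\chi(\varphi)=0$ whenever $\cos\varphi\le1/2$. Choose a smooth $\zeta$ with $\zeta(r)=0$ for $r\le1/4$ and $\zeta(r)=1$ for $r\ge1/2$. Set

$$
f(x)=\zeta(r)\Big(\tfrac12(r-1)^2-8b\sin\varphi\Big)+\tfrac13x_3^3,\qquad g(x)=\zeta(r)\big(G(\varphi,x_3)+x_4\chi(\varphi)\big).
$$

*The algorithm follows the sequence.* Near $x^\nu$ we have $G=\exp(-\Lambda\varphi)$, using the branch of the angle through $\varphi^\nu$. Thus, at $x=x^\nu$,

$$
g>0,\qquad \nabla g=-\frac{\Lambda g}{r}e_\varphi+\chi(\varphi)e_4\ne0,\qquad -\nabla f=-(r-1)e_r+\frac{8b\cos\varphi}{r}e_\varphi-x_3^2e_3.
$$

In particular, the algorithm does not stop. The vector $(r/\Lambda)e_\varphi$ has norm at most $\rho$ and makes the linearization of $g$ vanish. Hence $\kappa_0=(1-\lambda)g$, and the linearized constraint reads

$$
e_\varphi^Td\ge br+\frac{r\chi(\varphi)}{\Lambda g}\,d_4. \tag{13}
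$$

If $\cos\varphi\ge1/2$, then $8b\cos\varphi/r\ge br$, so $-\nabla f$ satisfies (13) and equals $F(x)$. If $\cos\varphi<1/2$, then (13) reduces to $e_\varphi^Td\ge br$. In both cases, $F(x)$ is the projection of $-\nabla f$ on the half-space (13). Since $\|F(x)\|\le10b\le\beta$, it also satisfies the box constraint. Therefore $d_0(x^\nu)=F(x^\nu)$ for every $\nu$.

At the limit point $\hat x=(1,0,0,0)$ we have

$$
g(\hat x)=0,\qquad \nabla g(\hat x)=(0,0,0,1),\qquad \nabla f(\hat x)=(0,-8b,0,0).
$$

The two gradients are linearly independent, so $\hat x$ is not generalized stationary. ∎

### 6.2. Any positive curvature suffices

For inequality constraints there is a second remedy, which leaves the algorithm of [10] unchanged. Suppose that, for some $a>0$,

$$
\tilde g_i(d;x)\ge g_i(x)+\nabla g_i(x)^Td+\tfrac a2\|d\|^2\qquad(i\ge1,\ x\in K,\ d\in\beta\mathbb B_\infty). \tag{14}
$$

Quadratic terms of this kind come from the moving balls method [2]. There and in [10], they are taken large enough to majorize $g_i$. Here $a$ may be arbitrarily small, and $x^0$ may be infeasible.

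**Theorem 4.** *Let Assumption A and (14) hold, and consider (1) with the direction $d_0$ and $x^0\in K$.*

*(i) If (2) holds and $\{x^\nu\}$ is bounded, then every limit point is generalized stationary.*

*(ii) If $K$ is bounded, (L1) holds on $K$, and $\gamma^\nu\equiv\gamma\le\min\{1,\ a/(2L),\ c/L\}$, then $\|d_0(x^\nu)\|\le\delta$ for all but at most*

$$
1+\frac1{\gamma\delta^2}\Big(\frac4a\,v(x^0)+\frac2c\big(\max_Kf-\min_Kf\big)\Big)
$$

*indices $\nu$.*

*Proof.* In (i), take $L$ from (L1) on the closed convex hull of the iterates. Consider a step $x^+=x+\gamma d$ with $d=d_0(x)$ and $\gamma\le\min\{1,a/(2L),c/L\}$. Since $\kappa_0(x)\le v(x)$, conditions (14) and (L1) give

$$
g_i(x^+)\le v(x)-\tfrac a4\gamma\|d\|^2.
$$

So feasibility, once attained, is preserved. Moreover, every step that ends at an infeasible point reduces $v$ by at least $a\gamma\|d\|^2/4$.

At a feasible $x$, the zero vector is feasible for the subproblem, so $\nabla_1\tilde f(d;x)^Td\le0$. Strong convexity gives $\nabla f(x)^Td\le-c\|d\|^2$, and hence

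$$
f(x^+)\le f(x)-\tfrac c2\gamma\|d\|^2.
$$

Summing these decreases, and omitting the single step that attains feasibility, proves (ii).

In the setting of (i), the same summation over large $\nu$ gives $\sum\gamma^\nu\|d_0(x^\nu)\|^2<\infty$. By Lemma 4, any limit point $\hat x$ is the limit of a subsequence along which $d_0(x^\nu)\to0$.

If the eMFCQ fails at $\hat x$, this point is generalized stationary by definition. Otherwise, [10, Proposition 4] states that $d_0$ is continuous at $\hat x$ relative to $K$, and that the subproblem at $\hat x$ satisfies the MFCQ. Thus $d_0(\hat x)=0$, which implies $\kappa_0(\hat x)=v(\hat x)$. By [10, Lemma 2(ii)], an infeasible point with this property is an ES point, so $\hat x$ is feasible. The KKT conditions of the subproblem at $d=0$ are then those of (P) at $\hat x$. ∎
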